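# Failure of weak and ergodic convergence of the operator extrapolation method for linear equations in $L_p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak convergence theorems for splitting methods in Banach spaces usually assume that the normalized duality mapping is sequentially weakly continuous. This excludes $L_p[0,1]$ for $p\neq2$. We ask whether the assumption can be dropped if the equation is linear, or if the iterates are averaged. The answer is negative even when both concessions are made. For every $p\in(1,\infty)$, $p\ne2$, and all parameters of the adaptive operator extrapolation method, we construct a compact skew-symmetric linear operator and a starting point for which neither the iterates nor their arithmetic means converge weakly. The same holds for the proximal point and Tseng methods with constant step and, with a cocoercive linear operator, for the forward method. In contrast, in a 2-uniformly convex and uniformly smooth space, and under the usual parameter restriction, operator extrapolation converges strongly for bounded linear monotone operators that have closed range or satisfy a sector condition.

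**Keywords**

Monotone linear operator, operator extrapolation, proximal point method, duality mapping, weak convergence, ergodic convergence, resonance, counterexample

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J:E\to E^*$. We consider the problem

$$\text{find } x\in E:\quad Bx=0, \tag{1}$$

where $B:E\to E^*$ is bounded, linear and monotone. Least squares problems lead to symmetric operators of this kind. Bilinear saddle problems lead to skew-symmetric ones, for which $\langle Bx,x\rangle=0$.

Denysov and Semenov [1] studied an adaptive Banach space version of the Malitsky–Tam method [2]. For problem (1) it reads

$$Jx_{n+1}=Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1}).$$

They proved weak convergence in 2-uniformly convex and uniformly smooth spaces, provided that $J$ is sequentially weakly continuous. The same proviso appears in the theorems on the proximal point method [3], on the forward method [4], and on the Banach space version [6] of Tseng's method [5]. It fails in $L_p[0,1]$ for every $p\ne2$. It can be avoided under strong monotonicity [7], but then the solution is unique.

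**Is the proviso needed for linear equations, at least if the iterates are averaged?**

There are good reasons to expect that it is not. The difference $Jx_n-Jx_1$ always annihilates $\ker B$, and exactly one solution is compatible with this conservation law, namely the generalized projection of $x_1$ onto $\ker B$. For linear operators the proximal point method converges strongly in Hilbert space [8], and so does the Landweber method in uniformly convex and smooth spaces [9]. Averaging, finally, is the classical way to obtain weak convergence when the iterates themselves do not converge [10, 11].

The closest published counterexamples known to us are of a different kind. Güler [12] showed that proximal iterates in Hilbert space need not converge strongly. Bauschke and Tung [13] showed the same for Cesàro means of firmly nonexpansive iterates. Both examples are nonlinear, and weak convergence holds in both. Bolte and Pauwels [14] obtained a divergent mirror descent sequence by building a special Legendre function on a square.

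In this article we show that in $L_p[0,1]$, $1<p<\infty$, $p\neq2$, with its usual norm, the answer is that the proviso cannot be dropped. For a suitable compact skew-symmetric $B$ and starting point, the iterates and their means each have infinitely many uniformly separated weak cluster points (Theorem 1).

Our operator describes a chain of oscillators with frequencies $2^{-j}$. The nonlinearity of $J$ passes almost all the energy of each oscillator to the next one, before the method has time to damp it. A sparse set of oscillators is realized by dependent Gaussian variables, and each of them leaves a trace in the weak topology while it holds the energy. Transfer of energy along a chain of resonances is an idea known from the work of Colliander, Keel, Staffilani, Takaoka and Tao [15], where the energy moves to high frequencies. Each single transfer follows the classical solution for second harmonic generation [16], run backwards, and is justified by first-order averaging [17].

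Section 2 fixes notation and Section 3 recalls the algorithm. The operator is constructed in Section 4, and divergence is proved in Section 5. Section 6 treats three other methods. Section 7 gives two classes of linear equations for which convergence is strong.

## 2. Preliminaries

We use Alber's functional [18]

$$D(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

It satisfies $D(x,y)+D(y,x)=2\langle Jx-Jy,x-y\rangle$. If $E$ is 2-uniformly convex, then $D(x,y)\ge\mu^{-1}\|x-y\|^2$ for some $\mu\ge1$. For $L_p$, $1<p\le2$, one can take $\mu=1/(p-1)$; see [1, Section 2].

The generalized projection of $x$ onto a closed subspace $K$ is the minimizer $z$ of $D(\cdot,x)$ on $K$. It is characterized by $z\in K$ and $Jx-Jz\in K^\perp$.

The mapping $J^{-1}$ is the gradient of $\frac12\|\cdot\|_*^2$. For $E=L_p$ and $q=p/(p-1)$,

$$J^{-1}w=\|w\|_q^{2-q}\,|w|^{q-2}w. \tag{2}$$

Hilbert spaces with complex coordinates are regarded as real spaces, with inner product $(h,h')=\operatorname{Re}\sum_\alpha h_\alpha\overline{h'_\alpha}$ and norm $|h|$.

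## 3. Algorithm

The following is Algorithm 3 of [1]. We omit its stopping test, which only detects that the sequence has become constant.

**Algorithm 1.** Take $x_0,x_1\in E$ and $\tau,\lambda_0,\lambda_1>0$. For $n\ge1$:

1. Put $x_{n+1}=J^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big)$.
2. If $Bx_{n+1}=Bx_n$, put $\lambda_{n+1}=\lambda_n$. Otherwise put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \tau\frac{\|x_{n+1}-x_n\|}{\|Bx_{n+1}-Bx_n\|_*}\Big\}.$$

We write $\bar x_n=(x_1+\dots+x_n)/n$. If $x_0=x_1$ and $\lambda_1\|B\|\le\tau$, then $\lambda_0$ plays no role and $\lambda_n=\lambda:=\lambda_1$ for all $n\ge1$. In that case

$$Jx_{n+1}=Jx_n-2\lambda Bx_n+\lambda Bx_{n-1}. \tag{3}$$

The next lemma is needed only in Section 7.

**Lemma 1** ([1, Lemma 4 and the proof of Theorem 1]). *Let $E$ be 2-uniformly convex and uniformly smooth, let $B$ be bounded, linear and monotone, and let $\tau<1/(2\mu)$. Then $(x_n)$ is bounded, $Bx_n\to0$, the sequence $D(z,x_n)$ converges for every $z\in\ker B$, and $\sum_n\langle Bx_n,x_n\rangle<\infty$.*

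This part of the proof in [1] does not use weak continuity of $J$. The last assertion follows by keeping the term that is discarded in inequality (10) there, with $z=0$.

## 4. Construction of the operator

In Sections 4–6, $E=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$. Put $k=q/2\ne1$. The construction depends on an integer $j_0$, which is always assumed sufficiently large. Constants $C$ do not depend on $j_0$.

### 4.1. Oscillators

Put

$$M_j=2^{j/50},\qquad \omega_j=M_j^{-50}=2^{-j},\qquad t_j=M_j^{80}.$$

Note that $3t_j<t_{j+1}<4t_j$ and $t_{j+2}<10t_j$.

Let $H$ be the Hilbert space with complex coordinates $z_j$ and $\beta_{j,l}$, where $j\ge j_0$ and $l$ is an odd integer with $|l|\le M_j$. Let $\Pi_j$ be the projection onto the coordinates whose first index is at most $j$. Define a diagonal operator $\Omega$, which multiplies $z_j$ by $\omega_j$ and $\beta_{j,l}$ by $\pi l/(10t_j)$. It is compact, $i\Omega$ is skew-symmetric, and $\|\Omega\|\to0$ as $j_0\to\infty$.

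The coordinates $z_j$ will carry the energy. The coordinates $\beta_{j,l}$ will switch the interaction of $z_j$ with $z_{j+1}$ on and off.

For each pair $a=(j,\zeta)$ with $j\ge j_0$ and $\zeta\in\{1,i\}$, define

$$b_j=M_j^{-1}\sum_l\beta_{j,l},\qquad u_a=\operatorname{Re}(\bar\zeta z_j+z_{j+1}),\qquad v_a=\operatorname{Re}(\bar\zeta b_j)+M_j^{-3}u_a .$$

Thus $v_a=(e_a,h)$, where $e_a$ has the entries $\zeta M_j^{-3}$, $M_j^{-3}$ and $\zeta M_j^{-1}$ at $z_j$, $z_{j+1}$ and $\beta_{j,l}$ respectively. In particular $|e_a|\le1/2$. Put

$$m_a=M_j^{-19},\qquad m=\sum_am_a,\qquad V(h)=\sum_am_a|v_a| .$$

Then $m\to0$ as $j_0\to\infty$.

The indices $j_1=j_0+1$ and $j_{n+1}=2^{10j_n}$, $n\ge1$, are called *marked*. Give each marked $j$ a label $d(j)\in\mathbb N$, so that every label occurs infinitely often. For marked $j$, let $H_j$ be the subspace on which $z_{j'}=0$ for all marked $j'\ne j$. Put

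$$\delta(h)=\inf_{j\text{ marked}}\operatorname{dist}(h,H_j).$$

### 4.2. Embedding into $L_q$

On a standard probability space $\Gamma$ take the following independent random variables:

- a real standard Gaussian $g_0$;
- for every coordinate $\alpha$ of $H$, a complex Gaussian $g_\alpha$ with independent standard real and imaginary parts;
- symmetric signs $\varepsilon_1,\varepsilon_2,\dots$;
- for every marked $j$, variables $g_j^+$ and $g_j^-$, distributed as a complex Gaussian conditioned on its modulus being above, respectively below, its median.

Let $Gh=\operatorname{Re}\sum_\alpha\bar h_\alpha g_\alpha$. Define $\tilde Gh$ in the same way, except that the variable attached to a marked $z_j$ is $g_j^+$ if $\varepsilon_{d(j)}=1$ and $g_j^-$ otherwise.

Each such variable, taken alone, is again a complex Gaussian. Hence $\tilde Gh$ is Gaussian with variance $|h|^2$ whenever $h\in H_j$. Given the signs, the summands of $\tilde Gh$ are independent and symmetric. This has two consequences. The law of $\tilde Gh$ does not change when any set of coordinates of $h$ is multiplied by $-1$. Also, Khintchine's inequality gives $\|\tilde Gh\|_r\le C_r|h|$ for all $r<\infty$.

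Identify $[0,1]$, as a measure space, with a disjoint union of copies of $\Gamma$: one of mass $1-3m$, one of mass $m$, and two of mass $m_a$ for each $a$. Let $c_q=\|g_0\|_q$ and $T_a^\pm=(I\pm e_a\otimes e_a)^{1/2}$. Define $w(h)\in L_q$ on these copies, in the order listed, by

$$c_q^{-1}(g_0+Gh),\qquad c_q^{-1}(g_0+\tilde Gh),\qquad c_q^{-1}(g_0+GT_a^\pm h).$$

Then $w(h)=w(0)+\iota h$, where $\iota:H\to L_q$ is linear and $\|\iota\|\le C$. Put

$$x(h)=J^{-1}w(h),\qquad N(h)=\tfrac12\|w(h)\|_q^2,\qquad B=-\lambda^{-1}\iota\,(i\Omega)\,\iota^*. \tag{4}$$

The operator $B:L_p\to L_q$ is linear, compact and skew-symmetric, and $\|B\|\to0$ as $j_0\to\infty$. Since $\nabla N(h)=\iota^*x(h)$, we have

$$\lambda Bx(h)=-\iota\, i\Omega\nabla N(h). \tag{5}$$

**Lemma 2.** *On the ball $|h|\le5$ the following statements hold.*

(a) *$N(0)=1/2$, $\nabla N(0)=0$, and $\nabla N-I$ is $\frac12$-Lipschitz.*

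(b) *$\nabla N=\nu P$, where $\frac12\le\nu\le2$, the mappings $\nu$ and $P$ are $C$-Lipschitz, and*
$$P(h)=h+\sum_am_a\Phi_a(h)e_a+R(h).$$
*With $c(h)=(k-1)/N(h)$,*
$$|\Phi_a|\le C|v_a|,\qquad |\Phi_a-cv_a^3|\le C|v_a|\,(v_a^4+V+\delta),\qquad |R|\le C\delta .$$

(c) *$|\Pi_jh|\le14\,t_j|\Omega P(h)|$ for every $j$.*

**Proof.** Put $\rho=1+|h|^2$, $y_a=v_a^2/\rho\in[0,\frac14]$, and

$$f(y)=(1+y)^k+(1-y)^k-2,\qquad U(h)=c_q^{-q}\rho^{-k}\,\mathbb E|g_0+\tilde Gh|^q-1 .$$

Since $|T_a^\pm h|^2=|h|^2\pm v_a^2$, we have

$$N=\tfrac12\rho\,(1+F)^{1/k},\qquad F=\sum_am_af(y_a)+mU .$$

The function $u\mapsto\mathbb E|g_0+u|^q$ is smooth, and its derivatives grow at most polynomially. By the moment bounds for $\tilde G$, the function $U$ and its first two derivatives are bounded by $C$ on the ball.

The function $U$ vanishes on each $H_j$ and is invariant under reflection in $H_j$. Hence $\nabla U$ also vanishes on $H_j$. Likewise, $\Pi_j\nabla U(h)=0$ when $\Pi_jh=0$. Therefore

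$$|U|+|\nabla U|\le C\delta,\qquad |\Pi_j\nabla U(h)|\le C|\Pi_jh|. \tag{6}$$

The function $F$ and its first two derivatives are $O(m)$, and $F$ and $\nabla F$ vanish at $0$. This gives (a).

Differentiation gives the decomposition in (b), with

$$W=1+F-\frac1k\sum_am_ay_af'(y_a),\qquad \nu=(1+F)^{1/k-1}W,$$
$$\Phi_a=\frac{f'(y_a)v_a}{kW},\qquad R=\frac{m\rho\,\nabla U}{2kW}.$$

We have $f'(y)=2k(k-1)y+O(y^3)$. By (6), both $W$ and $2N/\rho$ equal $1+O(V+\delta)$, and both also equal $1+O(m)$. The bounds in (b) follow.

For (c), let $a=(j',\zeta)$. If $j'<j$, then $|v_a|\le|\Pi_jh|$. If $j'=j$, then $|v_a|\le|\Pi_{j+1}h|$. If $j'>j$, then $\Pi_je_a=0$. Together with (6) this gives

$$|\Pi_jh|\le|\Pi_jP|+Cm|\Pi_jh|+Cm|\Pi_{j+1}h| .$$

On the range of $\Pi_j$ all entries of $\Omega$ have modulus at least $\pi/(10t_j)$. Hence

$$|\Pi_jh|\le7t_j|\Omega P|+\tfrac18|\Pi_{j+1}h| .$$

Iterating this inequality and using $t_{j+1}<4t_j$ proves (c). ∎

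The next lemma shows that the marked oscillators are visible in the weak topology.

**Lemma 3.** *There are $\eta>0$ and functionals $\varphi_1,\varphi_2,\ldots\in L_q$ of equal norm such that each function $h\mapsto\langle\varphi_d,x(h)\rangle$ is Lipschitz on the ball $|h|\le5$. For marked $j$ and $h\in H_j$ in this ball:*

- *$\langle\varphi_d,x(h)\rangle=0$ if $d\ne d(j)$;*
- *$\langle\varphi_{d(j)},x(h)\rangle\ge0$;*
- *$\langle\varphi_{d(j)},x(h)\rangle\ge\eta$ if $|z_j|\ge1/2$.*

**Proof.** Let $\varphi_d=\operatorname{sign}(q-2)\,\varepsilon_dg_0$ on the copy of $\Gamma$ that carries $\tilde G$, and let $\varphi_d=0$ elsewhere. For $\theta\ge1$ put $\chi(\theta,u)=\mathbb E|\theta g_0+u|^{q-2}$, which is finite because $q>1$. Formula (2) and Gaussian integration by parts in $g_0$ give

$$\langle\varphi_d,x(h)\rangle=m(q-1)c_q^{1-q}(2N)^{1-k}\operatorname{sign}(q-2)\ \mathbb E\big[\varepsilon_d\,\chi(1,\tilde Gh)\big].$$

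The function $\chi(1,\cdot)$ is smooth with polynomially bounded derivative. This proves the Lipschitz property.

Let $h\in H_j$. If $d\ne d(j)$, then $\varepsilon_d$ is independent of $\tilde Gh$ and the expectation vanishes. If $d=d(j)$, the expectation equals

$$\tfrac12\,\mathbb E\chi\big(\theta,\operatorname{Re}(\bar z_jg_j^+)\big)-\tfrac12\,\mathbb E\chi\big(\theta,\operatorname{Re}(\bar z_jg_j^-)\big),\qquad\theta^2=1+|h|^2-|z_j|^2 .$$

For each $y>0$, the probability that $|\theta g_0+u|\le y$ is strictly decreasing in $|u|$. So $\operatorname{sign}(q-2)\chi(\theta,u)$ is strictly increasing in $|u|$. The variables $g_j^\pm$ have uniform phases, independent of their moduli, and $|g_j^+|>|g_j^-|$ almost surely. Hence $\langle\varphi_d,x(h)\rangle\ge0$, with strict inequality if $z_j\ne0$.

This quantity is a continuous function of $(\theta,|z_j|)$, the same for all $j$. Compactness provides $\eta$. ∎

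## 5. Proof of divergence

We begin with the energy estimate of [1, 2], written in the space $H$.

**Lemma 4.** *Let $|h_1|\le2$ and $x_0=x_1=x(h_1)$. Then the sequence (3) has the form $x_n=x(h_n)$, where each $h_n$ depends continuously on $h_1$ and*

$$h_{n+1}-h_n=i\Omega\big(\nabla N(h_n)+r_n\big),\qquad|h_n|\le4,\qquad\sum_n\big(|r_n|^2+|\Omega\nabla N(h_n)|^2\big)\le C_0 . \tag{7}$$

*Here $C_0$ is an absolute constant.*

**Proof.** Put $S=-i\Omega$, $h_0=h_1$, $\xi_n=\nabla N(h_n)$ and $r_n=\xi_n-\xi_{n-1}$. By (5), the recursion $h_{n+1}=h_n-S(\xi_n+r_n)$ reproduces (3). Continuity is clear.

We may assume $\|S\|\le1/50$. Put $\Delta_n=|h_n-h_{n-1}|$ and

$$\mathcal E_n=N(h_n)-N(0)-(\xi_n,Sr_n)+\tfrac18\Delta_n^2 .$$

Suppose that $h_1,\dots,h_n$ have norm at most $4$. Then $|h_{n+1}|\le5$, so Lemma 2(a) applies. It gives $|r_n|\le\frac32\Delta_n$, $|r_{n+1}|\le\frac32\Delta_{n+1}$, and

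$$N(h_{n+1})-N(h_n)\le(\xi_{n+1},h_{n+1}-h_n)-\tfrac14\Delta_{n+1}^2 .$$

Since $S$ is skew-symmetric,

$$(\xi_{n+1},h_{n+1}-h_n)=(\xi_{n+1},Sr_{n+1})-(\xi_n,Sr_n)-(r_{n+1},Sr_n).$$

Together with $\frac14|h|^2\le N(h)-N(0)\le\frac34|h|^2$, these relations yield

$$\tfrac15|h_{n+1}|^2\le\mathcal E_{n+1}\le\mathcal E_n-\tfrac1{10}\big(\Delta_n^2+\Delta_{n+1}^2\big),\qquad\mathcal E_1\le3 .$$

By induction $|h_n|\le4$ for all $n$, and $\sum\Delta_n^2\le30$. This implies (7). ∎

For a sequence satisfying (7), put $s_1=0$ and $s_{n+1}=s_n+\nu(h_n)$. Let $h(s)$ be the piecewise linear curve with $h(s_n)=h_n$. The central lemma says that the energy can be passed down the whole chain.

**Lemma 5.** *Suppose that to every $h_1$ with $|h_1|\le2$ there corresponds a sequence satisfying (7), whose terms depend continuously on $h_1$. If $j_0$ is large enough in terms of $p$ and $C_0$, then for some $h_1$*

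$$|z_j(s)|\ge\tfrac12\qquad\text{for } j>j_0,\quad 2t_{j-1}\le s\le t_j, \tag{8}$$

$$\operatorname{dist}(h(s),H_j)\le C\big(M_j^8|\Omega P(h(s))|+M_j^{-50}\big)\qquad\text{for marked } j,\quad s\le10t_j. \tag{9}$$

**Proof.** When $j$ is fixed we write $M=M_j$ and $t=t_j$. In this proof, $X\lesssim Y$ and $X=O(Y)$ both mean $|X|\le Cj^CY$, where $C$ depends only on $p$ and $C_0$.

*Step 1. Initial data.* Fix a smooth real function $\psi$ with $\psi(y+10)=-\psi(y)$, whose restriction to $[0,10]$ is nonnegative, is supported in $[1,2]$, and has integral $1$. Its Fourier series has the form

$$\psi(y)=\sum_{l\text{ odd}}\hat\psi_le^{i\pi ly/10}.$$

Let $\Sigma$ be the set of complex sequences $\sigma=(\sigma_j)_{j\ge j_0}$ with $|\sigma_j|\le j^2$. It is convex, and it is compact in the product topology. For $\sigma\in\Sigma$ define $h_1$ by

$$z_{j_0}=1,\qquad z_j=1/j\quad(j>j_0),\qquad\beta_{j,l}=\sigma_j\hat\psi_l/M_j .$$

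Then $|h_1|\le2$, and $h_1$ depends continuously on $\sigma$. So does $h(\cdot)$, uniformly on bounded intervals. The estimates in Steps 2–4 hold for every $\sigma\in\Sigma$.

*Step 2. A priori estimates.* By (7) and the Lipschitz continuity of $P$,

$$h'=i\Omega\big(P(h)+r(s)\big),\qquad\int_0^\infty\big(|r|^2+|\Omega P(h)|^2\big)\,ds\le C. \tag{10}$$

The derivative $\frac d{ds}N(h)=-\nu\,(i\Omega P,r)$ is therefore integrable. Consequently $c(s):=c(h(s))$ has total variation at most $C$. It also has constant sign, and $C^{-1}\le|c|\le C$.

At most one marked index lies in the interval $(j/10,\,2^j]$. By Lemma 2(c), the coordinates with index at most $j/10$ have total norm at most $14M^8|\Omega P|$. For a marked $j'>2^j$ and $s\le10t$, equation (10) gives

$$|z_{j'}(s)|\le1/j'+C2^{-j'}t\le C/j' .$$

The sum of these bounds is at most $C2^{-j}=CM^{-50}$. This proves (9). It also shows that, for every $j$ and $s\le10t_j$, the right side of (9) bounds $\delta(h(s))$.

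For $a=(j',\zeta)$, Lemma 2(c) gives

$$|v_a|\le C\min\{1,\,t_{j'}|\Omega P|\}\le C(t_{j'}|\Omega P|)^{1/5}.$$

Since $m_at_{j'}^{1/5}=M_{j'}^{-3}$ is summable, $V\le C|\Omega P|^{1/5}$. Hölder's inequality and (10) now give

$$\int_0^{10t}|r|\,ds\lesssim M^{40},\qquad\int_0^{10t}\delta\,ds\lesssim M^{48},\qquad\int_0^{10t}V\,ds\lesssim M^{72}. \tag{11}$$

*Step 3. The switches.* The frequency of $\beta_{j,l}$ is at most $M/t$ in modulus. By (10) and (11), on $[0,10t]$ this coordinate differs from its free rotation by

$$O\Big(\frac Mt\big(M^{-20}t+M^{48}+M^{40}\big)\Big)=O(M^{-19}).$$

Summing over $l$ and using the rapid decay of $\hat\psi_l$, we get

$$b_j(s)=M^{-2}\sigma_j\psi(s/t)+O(M^{-10}).$$

So for $a=(j,\zeta)$ and $s\le10t$,

$$v_a=M^{-2}\gamma_\zeta+M^{-3}u_a+O(M^{-10}),\qquad\gamma_\zeta(s)=\operatorname{Re}(\bar\zeta\sigma_j)\,\psi(s/t).$$

In particular $|v_a|\lesssim M^{-2}$.

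In the equation for $z_j$, the function $\Phi_a$ has the coefficient $i\zeta\omega_jm_aM^{-3}=i\zeta M^8/t$. In the equation for $z_{j+1}$ its coefficient is $iM^8/(2t)$. Put

$$Q_a=\frac ct\big(M^2\gamma_\zeta^3+3M\gamma_\zeta^2u_a+3\gamma_\zeta u_a^2\big).$$

Lemma 2(b) and (11) give

$$\int_0^{10t}\Big|\frac{M^8}t\Phi_a-Q_a\Big|\,ds\lesssim M^{-1}.$$

Indeed, the term $M^{-9}u_a^3$ of $v_a^3$ contributes $O(M^{-1})$, and every other error contributes $O(M^{-2})$. Moreover, $\omega_j\int_0^{10t}(|R|+|r|)\,ds\lesssim M^{-2}$. Since $t_{j+1}<10t_{j-1}$, on $[0,t_{j+1}]$ we obtain

$$z_j'=i\omega_jz_j+i\sum_\zeta\zeta\,Q_{j,\zeta}+\frac i2\sum_\zeta Q_{j-1,\zeta}+\mathrm{err},\qquad\int|\mathrm{err}|\,ds\lesssim M^{-1}, \tag{12}$$

where $Q_{j_0-1,\zeta}=0$.

Within $[0,10t_j]$, the function $Q_{j,\zeta}$ vanishes outside $[t_j,2t_j]$. Hence

$$|z_{j_0}(t_{j_0})|=1+O(M_{j_0}^{-1}),\qquad e^{-i\omega_{j+1}t_j}z_{j+1}(t_j)=\frac1{j+1}+O(M^{-1}). \tag{13}$$

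*Step 4. Averaging on $[t_j,t_{j+1}]$.* On this interval $Q_{j-1,\zeta}=Q_{j+1,\zeta}=0$. Define

$$\alpha=\frac{3M}{4t}\,c\,|\sigma_j|^2\psi(s/t)^2,\qquad\kappa=\frac3{4t}\,c\,\sigma_j\psi(s/t),\qquad\Theta(s)=\omega_{j+1}s+\int_t^s\alpha ,$$

and write $z_j=e^{2i\Theta}Z$, $z_{j+1}=e^{i\Theta}Y$. Equation (12) for $j$ and $j+1$ becomes

$$Z'=-2i\alpha Z+ie^{-2i\Theta}\sum_\zeta\zeta Q_{j,\zeta}+\mathrm{err},\qquad Y'=-i\alpha Y+\frac i2e^{-i\Theta}\sum_\zeta Q_{j,\zeta}+\mathrm{err}. \tag{14}$$

In particular, the total variations of $Z$ and $Y$ are $O(M^2)$. Also $\int|\alpha|\lesssim M$.

Substitute $u_a=\operatorname{Re}(\bar\zeta Ze^{2i\Theta}+Ye^{i\Theta})$ and expand in powers of $e^{i\Theta}$.

- The coefficients of $e^{2i\Theta}$ in $u_a$ and $u_a^2$ are $\bar\zeta Z/2$ and $Y^2/4$.
- The coefficients of $e^{i\Theta}$ in $u_a$ and $u_a^2$ are $Y/2$ and $\bar\zeta Z\bar Y/2$.

Furthermore, $\sum_\zeta\gamma_\zeta^2=|\sigma_j|^2\psi^2$ and $\sum_\zeta\zeta\gamma_\zeta=\sigma_j\psi$. So the nonoscillating parts of the two $Q$-terms in (14) are

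$$2i\alpha Z+i\kappa Y^2\qquad\text{and}\qquad i\alpha Y+i\bar\kappa Z\bar Y,$$

and the terms with $\alpha$ cancel.

Each of the finitely many remaining terms has the form $X(s)e^{il\omega_{j+1}s}$ with an integer $l\ne0$, where $X$ includes the factor $\exp(il\int_t^s\alpha)$. The variation bounds above give

$$\sup|X|+\operatorname{Var}X\lesssim M^4/t .$$

By integration by parts, the integral of such a term over any subinterval is $O\big(M^4/(t\omega_{j+1})\big)=O(M^{-26})$. Thus, uniformly for $s\in[t_j,t_{j+1}]$,

$$Z(s)=Z(t)+\int_t^si\kappa Y^2+O(M^{-1}),\qquad Y(s)=\frac1{j+1}+\int_t^si\bar\kappa Z\bar Y+O(M^{-1}). \tag{15}$$

Here the value of $Y(t)$ comes from (13).

*Step 5. Choice of $\sigma$.* Put

$$Z_j=e^{-i\omega_jt_j}z_j(t_j),\qquad I_j=\frac3{4t_j}\int_{t_j}^{2t_j}c(s)\psi(s/t_j)\,ds .$$

Both depend continuously on $\sigma$, and $|I_j|\ge C^{-1}$. In Step 4 we have $Z(t)=Z_j$ and $\int\kappa=\sigma_jI_j$. Define

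$$\Xi_j(Z)=\frac{iZ}{|Z|}\cdot\frac{\operatorname{arsinh}\big((j+1)|Z|\big)}{\sqrt{|Z|^2+(j+1)^{-2}}},\qquad\Xi_j(0)=0 .$$

This function is continuous, and $|\Xi_j|\le j+1$. So for large $j_0$ the mapping $\sigma\mapsto(\Xi_j(Z_j)/I_j)_j$ sends $\Sigma$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. We choose this $\sigma$. Then

$$\int\kappa=\Xi_j(Z_j)\qquad\text{for every } j.$$

*Step 6. Transfer of energy.* Suppose that $|Z_j|\ge1/2$. Put

$$A=\sqrt{|Z_j|^2+(j+1)^{-2}},\qquad L=\operatorname{arsinh}\big((j+1)|Z_j|\big),\qquad\vartheta(s)=L-A\int_t^s|\kappa| .$$

Since $c$ has constant sign, $\kappa=i|\kappa|Z_j/|Z_j|$ and $\int|\kappa|=L/A\le C\log j$. Direct differentiation shows that

$$Z^*=\frac{Z_j}{|Z_j|}\,A\tanh\vartheta,\qquad Y^*=\frac A{\cosh\vartheta}$$

solve (15) without the error terms. For $s\in[2t_j,t_{j+1}]$ we have $\vartheta=0$ and $Y^*=A\ge|Z_j|$.

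All of $Z,Y,Z^*,Y^*$ are bounded by $5$. Gronwall's inequality therefore multiplies the errors in (15) by at most $\exp(C\int|\kappa|)\le j^C$. It follows that

$$|z_{j+1}(s)|\ge|z_j(t_j)|-Cj^CM_j^{-1}\qquad\text{for }2t_j\le s\le t_{j+1}.$$

The sum $\sum_{j\ge j_0}Cj^CM_j^{-1}$ tends to $0$ as $j_0\to\infty$. Induction on $j$, starting from (13), proves (8). ∎

We can now answer the question of the introduction.

**Theorem 1.** *Let $E=L_p[0,1]$, $1<p<\infty$, $p\ne2$, and let $\tau,\lambda_0,\lambda_1>0$ be arbitrary. There are a compact skew-symmetric linear operator $B:E\to E^*$, of arbitrarily small norm, and a point $x_0=x_1$ for which Algorithm 1 has the following properties.*

1. *The step sizes satisfy $\lambda_n=\lambda_1$ for $n\geq1$, the sequence $(x_n)$ is bounded, and $\sum_n\|Bx_n\|_*^2<\infty$.*
2. *Each of the sequences $(x_n)$ and $(\bar x_n)$ has weak cluster points $y_1,y_2,\ldots\in\ker B$ with $\inf_{d\ne d'}\|y_d-y_{d'}\|>0$.*

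*In particular, neither sequence converges weakly.*

**Proof.** Take $B$ from (4) with $\lambda=\lambda_1$. Choose $j_0$ so large that $\lambda\|B\|\le\tau$ and Lemmas 2–5 apply. Take $h_1$ from Lemma 5 and put $x_0=x_1=x(h_1)$. Algorithm 1 reduces to (3), and assertion 1 follows from (5) and (7). Since $Bx_n\to0$ and $B$ is linear and bounded, all weak cluster points of $(x_n)$ and $(\bar x_n)$ lie in $\ker B$.

For marked $j$, let $n_j$ be the largest $n$ with $s_n\le t_j$. Because $\frac12\le\nu\le2$, we have $t_j/2\le n_j\le2t_j+1$. By (9), (7) and the Cauchy–Schwarz inequality,

$$\frac1{n_j}\sum_{n\le n_j}\operatorname{dist}(h_n,H_j)\le C\big(M_j^8n_j^{-1/2}+M_j^{-50}\big)\to0. \tag{16}$$

The interval $[2t_{j-1},t_j]$ has length at least $t_j/3$. For large $j$ it therefore contains $s_n$ for at least $n_j/13$ indices $n$. By (8), $|z_j(s_n)|\ge1/2$ for these indices.

Fix a label $d$, and let $j\to\infty$ through the marked indices with $d(j)=d$. Apply Lemma 3 to the orthogonal projections of the $h_n$ onto $H_j$, and use (16). This gives

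$$\liminf_j\,\langle\varphi_d,\bar x_{n_j}\rangle\ge\eta/13,\qquad\lim_j\,\langle\varphi_{d'},\bar x_{n_j}\rangle=0\quad(d'\ne d).$$

Let $y_d$ be a weak cluster point of this subsequence. Then $\langle\varphi_d,y_d-y_{d'}\rangle\ge\eta/13$ for $d\ne d'$. The $\varphi_d$ have equal norms, so the $y_d$ are uniformly separated.

For the iterates themselves, (16) provides indices $n'_j$ with $s_{n'_j}\in[2t_{j-1},t_j]$ and $\operatorname{dist}(h_{n'_j},H_j)\to0$. The same argument applies to $x_{n'_j}$. ∎

**Remark 1.** For $1<p<2$ and $\tau<(p-1)/2$, this example satisfies every hypothesis of [1, Theorems 1 and 2] except the weak continuity of $J$. Since the step size never changes, it also applies to the fixed-step Algorithm 2 of [1].

## 6. Algorithm variants

Lemma 5 uses only property (7), so the result extends to the other methods named in the introduction. For problem (1) and a fixed step $\lambda>0$, the proximal point method, Tseng's method and the forward method are, respectively,

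$$x_{n+1}=(J+\lambda B)^{-1}Jx_n, \tag{17}$$

$$Jy_n=Jx_n-\lambda Bx_n,\qquad Jx_{n+1}=Jy_n-\lambda(By_n-Bx_n), \tag{18}$$

$$Jx_{n+1}=Jx_n-\lambda Bx_n. \tag{19}$$

**Theorem 2.** *Let $E=L_p[0,1]$, $1<p<\infty$, $p\ne2$, and let $\lambda>0$. For each of the methods (17)–(19) there are a compact monotone linear operator $B$, of arbitrarily small norm, and a point $x_1$ such that $(x_n)$ is bounded, $Bx_n\to0$, and assertion 2 of Theorem 1 holds. For (17) and (18), $B$ can be taken skew-symmetric. For (19), it can be taken cocoercive with any prescribed constant.*

**Proof.** By the proof of Theorem 1, it suffices to verify (7) and continuous dependence on $h_1$. Write $\xi_n=\nabla N(h_n)$. In each case below, a step from the ball of radius $4$ stays in the ball of radius $5$, because $\|\Omega\|$ is small. We show that $N$ decreases. This gives $|h_n|^2\le12$ by induction, and the total decrease is at most $3$.

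For (17) take $B$ from (4). The step is $h_{n+1}=h_n+i\Omega\xi_{n+1}$. By the contraction principle this equation has a unique solution in the ball of radius $5$, and the solution is continuous in $h_n$. Since $(\xi_{n+1},h_{n+1}-h_n)=0$,

$$N(h_{n+1})\le N(h_n)-\tfrac14|h_{n+1}-h_n|^2 .$$

Thus (7) holds with $r_n=\xi_{n+1}-\xi_n$.

For (18) take the same $B$. The step is $\tilde h=h_n+i\Omega\xi_n$, $h_{n+1}=h_n+i\Omega\tilde\xi$, where $\tilde\xi=\nabla N(\tilde h)$. Expand $N$ at $\tilde h$ and use $(\tilde\xi,h_{n+1}-h_n)=0$. This gives

$$N(h_{n+1})-N(h_n)\le\tfrac34|h_{n+1}-\tilde h|^2-\tfrac14|\tilde h-h_n|^2\le-\tfrac15|\Omega\xi_n|^2 .$$

Thus (7) holds with $r_n=\tilde\xi-\xi_n$.

For (19) fix $K\ge3$, assume $K\|\Omega\|\le1$, and take $B=\lambda^{-1}\iota(K\Omega^2-i\Omega)\iota^*$. Then

$$\langle Bx,x\rangle=\frac K\lambda|\Omega\iota^*x|^2\ge\frac{K\lambda}{2\|\iota\|^2}\|Bx\|_*^2 ,$$

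so the cocoercivity constant is as large as we wish. The step is $h_{n+1}=h_n+i\Omega(\xi_n+r_n)$ with $r_n=iK\Omega\xi_n$, and

$$N(h_{n+1})-N(h_n)\le\big(\tfrac32-K\big)|\Omega\xi_n|^2 .$$

Thus (7) holds with a constant $C_0$ that depends only on $K$. ∎

## 7. Linear equations with strong convergence

The operator of Theorem 1 has nonclosed range, and its skew part is not controlled by its symmetric part. In the setting of [1], both features are unavoidable.

**Theorem 3.** *Let $E$ be 2-uniformly convex and uniformly smooth, let $\tau<1/(2\mu)$, and let $B:E\to E^*$ be bounded, linear and monotone. Suppose that $B$ has closed range, or that for some $C$*

$$|\langle Bx,y\rangle|^2\le C\langle Bx,x\rangle\langle By,y\rangle\qquad\forall x,y\in E. \tag{20}$$

*Then Algorithm 1 converges strongly to the generalized projection $z$ of $x_1$ onto $\ker B$.*

Condition (20) holds for every symmetric monotone $B$. That case is an analogue of the result of [9] on the Landweber method.

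**Proof.** If $\langle Bx,x\rangle=0$, monotonicity gives $(B+B^*)x=0$. Hence $\ker B^*=\ker B$, and the range of $B$ is dense in $(\ker B)^\perp$. So $Jx_n-Jz\in(\ker B)^\perp$, and

$$\mu^{-1}\|x_n-z\|^2\le D(z,x_n)\le2\langle Jx_n-Jz,x_n\rangle .$$

By Lemma 1, $D(z,x_n)$ converges. It is therefore enough to show that the right side tends to zero along a subsequence.

If the range is closed, then $\operatorname{dist}(x_n,\ker B)\le C\|Bx_n\|_*\to0$, and the claim follows.

Now assume (20), and put $\theta_n=\langle Bx_n,x_n\rangle$. By Lemma 1, $\sum\theta_n<\infty$. Then (20) gives $\langle By,x_n\rangle\to0$ for every $y$. By density and boundedness, $\langle Jx_1-Jz,x_n\rangle\to0$.

Next, $Jx_n-Jx_1$ is a linear combination of $Bx_0,\dots,Bx_{n-1}$ with uniformly bounded coefficients. Hence

$$|\langle Jx_n-Jx_1,x_n\rangle|\le C\sqrt{\theta_n}\sum_{l<n}\sqrt{\theta_l}\le C\sqrt{n\theta_n}.$$

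Summability of $(\theta_n)$ implies $\liminf n\theta_n=0$, which completes the proof. ∎

## 8. Conclusions

In $L_p[0,1]$, $p\ne2$, linearity and compactness of the operator, small steps and averaging do not together replace weak continuity of the duality mapping. The residuals tend to zero, but the iterates and their means keep returning, in the weak topology, to infinitely many different solutions. For $1<p<2$ and $\tau<(p-1)/2$, a closed range or the sector condition (20) restores convergence of operator extrapolation, and in norm.

The construction has two limitations. The starting point comes from a fixed point argument, and we make no claim about typical starting points. The proof also uses an infinite Gaussian family in $L_q$, so it does not apply to $\ell_p$, and we have not extended it to the Sobolev spaces $W_p^m$ with their usual norms.

## References

[1] S. Denysov, V. Semenov, Convergence of adaptive operator extrapolation method for operator inclusions in Banach spaces, in: CMIS-2022, The Fifth International Workshop on Computer Modeling and Intelligent Systems, Zaporizhzhia, 2022.

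[2] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020) 1451–1472.

[3] S. Kamimura, F. Kohsaka, W. Takahashi, Weak and strong convergence theorems for maximal monotone operators in a Banach space, Set-Valued Anal. 12 (2004) 417–429.

[4] H. Iiduka, W. Takahashi, Weak convergence of a projection algorithm for variational inequalities in a Banach space, J. Math. Anal. Appl. 339 (2008) 668–679.

[5] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[6] Y. Shehu, Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces, Results Math. 74 (2019).

[7] C. Huang, J. Peng, Y. Tang, On α-monotone operators and their resolvent in Banach spaces, arXiv:2510.12538 (2025).

[8] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

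[9] F. Schöpfer, A. K. Louis, T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, Inverse Problems 22 (2006) 311–329.

[10] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris 280 (1975) 1511–1514.

[11] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979) 383–390.

[12] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991) 403–419.

[13] H. H. Bauschke, T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[14] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[15] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, T. Tao, Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation, Invent. Math. 181 (2010) 39–113.

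[16] J. A. Armstrong, N. Bloembergen, J. Ducuing, P. S. Pershan, Interactions between light waves in a nonlinear dielectric, Phys. Rev. 127 (1962) 1918–1939.

[17] J. A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, New York, 2007.

[18] Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.
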